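# Bayesian prediction is universal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Transductive Confidence Machines (conformal predictors) can replace, at a limited cost, any confidence predictor that is valid under the general iid assumption. We show that Bayesian predictive probabilities can do the same, with no ranking or calibration step. For every valid predictor there is a prior whose predictive probabilities are valid for all exchangeable data and lose at most a constant factor against that predictor. For $K$ labels the sharp value of this factor is $(1+\sqrt{1-1/K})^2<4$, and no other way of producing probabilities does better. On average over sample sizes, a single prior competes with all computable valid predictors, with a factor tending to 1.

## 1 Introduction

Bayesian theory is the oldest way of attaching confidence to a prediction: one chooses a prior and reports the predictive probability of each label. Its recognized weakness is that these probabilities can be badly misleading when the data do not come from the prior [8]. Transductive Confidence Machines (TCM), now called conformal predictors, were designed to avoid this weakness and are valid for all iid data. The usual way of protecting a Bayesian model is therefore to treat its probabilities as scores and pass them to a TCM [3, 4, 8].

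Nouretdinov, Vovk, V'yugin and Gammerman [10] showed that TCM is universal: any predictor valid under the iid assumption can be replaced by a TCM that is not much worse. Their bound contains unspecified constants. Vovk [14, 15] made the constants explicit; for predictors that ignore the order of the training set, he showed that the average loss in e-values is at most a factor of $\mathrm e$. Universality under exchangeability is reviewed in [13]. The class shown to be universal in these results is the class of all conformal predictors, and Datta, Polson, Sokolov and Zantedeschi [1] argue that conformal and Bayesian predictors coincide only in exceptional cases.

This leaves open whether it was necessary to leave Bayesian theory at all. Is there valid confidence information that no valid Bayesian predictor can supply? We show that there is none, apart from a small factor, and we find this factor exactly.

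In Section 2 we characterize the priors whose predictive probabilities are already conformal. Section 3 contains the main result: these priors are universal, with constants that no probability predictor can improve. In Section 4 one prior is made to serve all sample sizes and countably many competitors. Section 5 shows that a universal prior must learn from the unlabelled objects, and Section 6 lists open questions.

Several ideas are borrowed. Corrupting labels at random is a proof device in [10, 15]; here it becomes part of the prior. Fixed points were used to obtain measures and forecasts that pass tests by Levin [6] and in defensive forecasting [17]. Müller and Norets [9] used one to obtain a prior whose credible set for a parameter, at one level, is a confidence set. Bayesian procedures are also known to be universal in other senses: for a given loss function [19], and asymptotically for cumulative log loss [12]. Those results do not make the predictive probabilities valid.

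## 2 Specific priors

The object space $\mathbf X$ is finite or countably infinite, the label space $\mathbf Y$ has $K\ge2$ elements, and $\mathbf Z:=\mathbf X\times\mathbf Y$. Throughout,
$$\rho:=1-1/K.$$
There are $l$ training examples $z_i=(x_i,y_i)$ and a test example $z_n$, where $n:=l+1$. A predictor sees $u=(z_1,\dots,z_l,x_n)$, and $(u,y)\in\mathbf Z^n$ is the completion of $u$ by the label $y$. For $z\in\mathbf Z^n$ we write $u^{(i)}:=(z_1,\dots,z_{i-1},z_{i+1},\dots,z_n,x_i)$. The symbol $\mathbb E_P$ denotes expectation when the examples are drawn independently from a distribution $P$ on $\mathbf Z$.

A *Randomness Predictor* [10] is a function $t:\mathbf Z^n\to[0,1]$ with $P^n\{t\le\gamma\}\le\gamma$ for all $P$ and all $\gamma\in[0,1]$. A *Randomness e-Predictor* [15] is a function $E:\mathbf Z^n\to[0,\infty)$ with $\mathbb E_PE\le1$ for all $P$. The value $E(u,y)$ measures the evidence against the label $y$. The two notions are close: $\min(1,1/E)$ is a Randomness Predictor, and $\kappa t^{\kappa-1}$ is a Randomness e-Predictor for every $\kappa\in(0,1)$ [18].

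A nonnegative function $E$ is a *Conformal e-Predictor* if it ignores the order of the training set and
$$\sum_{i=1}^nE(u^{(i)},y_i)\le n\qquad\text{for all }z\in\mathbf Z^n .$$
Its expectation is then at most 1 under every exchangeable distribution. The TCM that uses $E$ as its strangeness measure outputs p-values at most $1/E$.

We will often use the following example. Let $H$ be a class of functions $\mathbf X\to\mathbf Y$. If some $h\in H$ fits all examples in $z$, set $E_H(z):=1$. Otherwise let $I(z)$ be the set of all $i$ such that some $h\in H$ errs on $z_i$ and nowhere else. Set $E_H(z):=n/|I(z)|$ if $n\in I(z)$, and $E_H(z):=0$ if not. Then $E_H$ is a Conformal e-Predictor.

A *probability predictor* assigns to each $u$ a distribution $q(\cdot\mid u)$ on $\mathbf Y$. We call it *$a$-valid* if
$$\mathbb E_P\,\frac1{Kq(y_n\mid u)}\le a\qquad\text{for all }P. \tag{1}$$
In this case $\min(1,aKq(y\mid u))$ is a Randomness Predictor, so small probabilities can be trusted. We say that $q$ *$c$-matches* a Randomness e-Predictor $E$ if
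$$\mathbb E_P\sum_{y}q(y\mid u)E(u,y)\le c\qquad\text{for all }P. \tag{2}$$
In this case the labels rejected by $E$ receive small probabilities. An oracle that is told $P$ and outputs the true conditional probabilities achieves $a=c=1$. Our task is to achieve (1) and (2) together without knowing $P$.

A *prior* $\Pi$ is a Borel probability measure on the set of distributions on $\mathbf Z$. Put
$$Q_\Pi(z_1,\dots,z_n):=\int P(z_1)\cdots P(z_n)\,\Pi(dP),\qquad Q_\Pi(u):=\sum_yQ_\Pi(u,y).$$
The prior is *positive* if $Q_\Pi>0$ on all finite sequences. Its *Bayesian Predictor* is then $q(y\mid u):=Q_\Pi(u,y)/Q_\Pi(u)$. The quantity $1/(Kq)$ is the natural e-value when the prior is correct (see, e.g., [16]), but in general it has no validity when the prior is wrong.

For $\varepsilon\in[0,1]$, let $P_\varepsilon$ be the result of redrawing the label uniformly with probability $\varepsilon$:
$$P_\varepsilon(x,y):=(1-\varepsilon)P(x,y)+\frac{\varepsilon}{K}\sum_{y'}P(x,y').$$
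For $b>0$, let $\Pi^{[b]}$ be the law of $P_\varepsilon$ when $P\sim\Pi$ and, independently, $\varepsilon$ has density $b(1-\varepsilon)^{b-1}$. We call priors of this form *$b$-noisy*.

**Proposition 1** *A positive prior is $b$-noisy if and only if its Bayesian Predictor satisfies*
$$\sum_{i=1}^n\frac1{Kq(y_i\mid u^{(i)})}\le n+b\qquad\text{for all }n\ge1\text{ and }z\in\mathbf Z^n. \tag{3}$$
*In this case, with $a:=1+b/n$, the function $1/(aKq)$ is a Conformal e-Predictor and $q$ is $a$-valid.*

For example, take any positive prior for binary classification and add label noise whose rate is uniform on $[0,1]$, so that $b=1$. Apply Markov's inequality to $1/q-1$. Under every exchangeable distribution, the true label then receives predictive probability at most $\alpha$ with probability at most $(1+2/n)\alpha/(1-\alpha)$. For $n=1000$ and $\alpha=5\%$ this is below $5.3\%$.

The proposition is an analogue of the representation of generalized unimodal distributions by Olshen and Savage [11], with pure noise as the mode.

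**Proof** For a function $Q$ on $\mathbf Z^n$, let $D_iQ$ be its average over the $i$th label, and let $D:=\sum_iD_i$. For a positive prior $\Lambda$, inequality (3) says that $DQ_\Lambda\le(n+b)Q_\Lambda$.

Suppose $\Lambda=\Pi^{[b]}$. Then $Q_\Lambda=\int_0^1Q_\varepsilon\,b(1-\varepsilon)^{b-1}d\varepsilon$, where
$$Q_\varepsilon:=\prod_{i=1}^n(1-\varepsilon+\varepsilon D_i)\,Q_\Pi .$$
The $D_i$ commute and $D_i^2=D_i$, so $(D_i-1)(1-\varepsilon+\varepsilon D_i)=(1-\varepsilon)(D_i-1)$. Hence $(D-n)Q_\varepsilon=(1-\varepsilon)\,\partial Q_\varepsilon/\partial\varepsilon$. Integration by parts gives $(D-n)Q_\Lambda=bQ_\Lambda-bQ_\Pi$, that is,
$$(n+b-D)\,Q_{\Pi^{[b]}}=b\,Q_\Pi. \tag{4}$$
The right-hand side is nonnegative, which proves (3).

Conversely, suppose $\Lambda$ satisfies (3), and define $R_n:=(n+b-D)Q_\Lambda/b$ on $\mathbf Z^n$. Each $R_n$ is nonnegative, symmetric, and of total mass 1. Summing $D_nQ_\Lambda$ over $z_n$ gives $Q_\Lambda(z_1,\dots,z_{n-1})$, so summing $R_n$ over $z_n$ gives $R_{n-1}$. By de Finetti's theorem there is a prior $\Pi$ with $R_n=Q_\Pi$ for all $n$.

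The operator $n+b-D$ is injective on $\ell^1(\mathbf Z^n)$, because $\|D\|\le n$. By (4), $Q_\Lambda=Q_{\Pi^{[b]}}$ for all $n$. The uniqueness part of de Finetti's theorem gives $\Lambda=\Pi^{[b]}$. ∎

Since $D_iQ\ge Q/K$ for nonnegative $Q$, identity (4) also bounds the effect of the noise:
$$Q_\Pi\le(1+\rho n/b)\,Q_{\Pi^{[b]}}\qquad\text{on }\mathbf Z^n. \tag{5}$$

## 3 From Randomness Predictors to Bayesian Predictors

By Proposition 1, noisy Bayesian Predictors give a subclass of the Conformal e-Predictors, which in turn are a subclass of the Randomness e-Predictors. Our main result says that the smallest of these classes is almost as good as the largest.

**Theorem 1** *Let $a,c>1$.*

*(a) Suppose $(a-1)(c-1)>\rho$. For every $\mathbf X$, every $l$ and every Randomness e-Predictor $E$, there is a positive prior whose Bayesian Predictor is $a$-valid and $c$-matches $E$. The prior can be taken $b$-noisy with $b=(a-1)n$.*

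*(b) Suppose $(a-1)(c-1)<\rho$. For every sufficiently large $l$, there are a finite $\mathbf X$ and a Conformal e-Predictor that is not $c$-matched by any $a$-valid probability predictor, Bayesian or otherwise.*

The proof is given at the end of this section, after some consequences. Note that $a=c=2$ is allowed in (a) for every $K$.

First consider e-values. The Conformal e-Predictor $B:=1/(aKq)$ satisfies
$$\mathbb E_P\,\frac1K\sum_y\frac{E(u,y)}{B(u,y)}\le ac\qquad\text{for all }P.$$
The left-hand side is the measure of loss used in [15], with uniform averaging over the labels. By the theorem, the infimum of the factors $ac$ that can be guaranteed is
$$\bigl(1+\sqrt{1-1/K}\bigr)^2 .$$
It is about $2.91$ for two labels and increases to 4. Thus insisting that the replacement be Bayesian, and not merely conformal, changes the guarantee of [15] from $\mathrm e$ to less than 4. Moreover, $E$ may now depend on the order of the training set at no extra cost.

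Next consider p-values. Given a Randomness Predictor $t$, apply (a) with $E=\kappa t^{\kappa-1}$ and $a=c=2$. Put $G(u):=\frac12\sum_yq(y\mid u)E(u,y)$. The p-values $p(y):=\min(1,2Kq(y\mid u))$ are valid under exchangeability, and for all $u$ and $y$,
$$p(y)\le\frac{4K}{\kappa}\,G(u)\,t(u,y)^{1-\kappa},\qquad\text{where }\mathbb E_PG\le1\text{ for all }P.$$
This has the form of the universality bound of [10], with $1/G$ in the role of the randomness level of the data. Here the constant is explicit, $K$ and $G$ appear to the first power, and the predictor is Bayesian.

Finally, let $\Gamma(u)\subseteq\mathbf Y$ be a predictive region whose error probability is at most $\alpha$ under every $P$. Apply (a) to $E(u,y):=\mathbf 1\{y\notin\Gamma(u)\}/\alpha$. We obtain a 2-valid Bayesian Predictor that puts expected probability at most $2\alpha$ outside $\Gamma$, whatever the true $P$ is. In this sense every distribution-free region is a credible region.

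The prior comes from a fixed-point argument, but a weaker explicit construction shows the mechanism. Let $E$ be conformal and fix the $n$ objects. Consider the Markov chain on $\mathbf Y^n$ that selects $i$ with probability $(1+E(u^{(i)},y_i))/(2n)$ and redraws $y_i$ uniformly; with the remaining probability it does nothing. Strange examples are thus relabelled more often. The chain is irreducible. If $q$ denotes the conditional probabilities of its stationary distribution, stationarity gives
$$\frac1n\sum_{i=1}^n\frac{1+\sum_yq(y\mid u^{(i)})E(u^{(i)},y)}{Kq(y_i\mid u^{(i)})}\le2$$
for every data set. So $q$ is 2-valid and $2K$-matches $E$. Theorem 1(a) removes the factor $K$, covers all Randomness e-Predictors, and gives a prior on distributions instead of one on the labels of given objects.

We use the following classical result.

**Ky Fan's inequality** [2] *Let $C$ be a nonempty compact convex subset of a Hausdorff topological vector space. Let $f:C\times C\to\mathbb R$ be lower semicontinuous in its first argument and quasi-concave in its second. Then there is $v^*\in C$ with $\sup_wf(v^*,w)\le\sup_vf(v,v)$.*

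**Proof of Theorem 1(a)** Put $b:=(a-1)n$. By Proposition 1, every positive $b$-noisy prior gives an $a$-valid predictor. The hypothesis says that $1+\rho n/b<c$, so there is $\eta\in(0,1)$ with $1+\rho n/b=(1-\eta)c$.

To obtain compactness we temporarily allow *semimeasures*, that is, functions $P:\mathbf Z\to[0,1]$ of total mass $|P|\le1$. They form a compact metrizable space under pointwise convergence. The set $\mathcal M$ of Borel probability measures on this space is convex and weakly compact. The definitions of $Q_\Pi$ and $\Pi^{[b]}$, and the proofs of (4) and (5), apply to $\Pi\in\mathcal M$ without change. For each $z$, both $Q_\Pi(z)$ and $Q_{\Pi^{[b]}}(z)$ are continuous in $\Pi$.

Fix a distribution $U$ that is positive on all of $\mathbf Z$. For $\Pi\in\mathcal M$ put
$$\Lambda(\Pi):=\bigl((1-\eta)\Pi+\eta\delta_U\bigr)^{[b]} .$$
This measure is positive. Let $q_\Pi$ be its Bayesian Predictor, and define
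$$g_\Pi(u):=\sum_yq_\Pi(y\mid u)E(u,y),\qquad \varphi(\Pi,\Pi'):=\sum_uQ_{\Pi'}(u)\,g_\Pi(u)\in[0,\infty].$$
Each $g_\Pi(u)$ is nonnegative and continuous in $\Pi$, so $\varphi$ is lower semicontinuous in $\Pi$. It is affine in $\Pi'$.

By (5) and the choice of $\eta$, we have $Q_\Pi\le c\,Q_{\Lambda(\Pi)}$ on $\mathbf Z^n$. Therefore
$$\varphi(\Pi,\Pi)\le c\sum_uQ_{\Lambda(\Pi)}(u)\,g_\Pi(u)=c\sum_{z\in\mathbf Z^n}Q_{\Lambda(\Pi)}(z)E(z)\le c .$$
The last step holds because $\sum_zP^n(z)E(z)\le|P|^n\le1$ for every semimeasure $P$.

Ky Fan's inequality, applied to $\min(\varphi,c+1)$, gives $\Pi^*$ with $\varphi(\Pi^*,\Pi')\le c$ for all $\Pi'$. Taking $\Pi'=\delta_P$ shows that $q_{\Pi^*}$ satisfies (2).

It remains to return to distributions. Reweight $(1-\eta)\Pi^*+\eta\delta_U$ by $|P|^n$, normalize, and replace each $P$ by $P/|P|$. The result is a prior with an atom at $U$, and its function $Q$ on $\mathbf Z^n$ is a constant multiple of the old one. The same holds after adding noise, since the noise acts linearly on $Q$. The predictor is therefore unchanged. ∎

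**Proof of Theorem 1(b)** We use a random code that is only just decodable from $l$ examples.

Fix an integer $r\ge1$ and a number $\eta\in(0,1/2)$, to be chosen at the end. Put $M:=K^r$ and $\lambda:=(1-\eta)M/\rho>1$. For $l\ge r$ let $J:=K^{l}/M$ and $\mathbf X:=\mathbf Y^J$. Let $H=\{h_1,\dots,h_J\}$ be the coordinate functions, and let $E:=E_H$.

Let $P_0$ be uniform on $\mathbf Z$. Under $P_j$, $1\le j\le J$, the object $x$ is uniform and its label is $h_j(x)$. Let $R_0$ and $R$ be the laws of $u$ under $P_0^n$ and $\frac1J\sum_{j\ge1}P_j^n$, respectively.

Let $A$ be the set of all $u$ with the following two properties:

- exactly one $h\in H$ fits the training set, and we write $y^*(u):=h(x_n)$;
- $E(u,y)\ge\lambda$ for every $y\ne y^*(u)$.

For $u\in A$ we have $E(u,y^*(u))=1$ and
$$R(u)=(K^l/J)\,R_0(u)=M\,R_0(u). \tag{6}$$

We claim that $\beta:=R(A)\ge1-2/M$ for all large $l$. Under $P_j^n$, the coordinates of the objects other than the $j$th are independent, uniform, and independent of the labels. So the probability that some $h\ne h_j$ fits the training set is at most $JK^{-l}=1/M$.

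Suppose none does, and let $y\ne h_j(x_n)$. Then no function in $H$ fits $(u,y)$, and $n\in I(u,y)$. Moreover, $|I(u,y)|\le1+V_y$, where $V_y$ counts the $h\ne h_j$ that make exactly one training error and satisfy $h(x_n)=y$. For each fixed $y$, the variable $V_y$ is binomial with mean
$$(J-1)\,l\,(K-1)K^{-n}=(1+o(1))\,n\rho/M .$$
By Chebyshev's inequality, $n/(1+V_y)\ge\lambda$ for all $y$ with probability tending to 1 as $l\to\infty$. This proves the claim.

Now let $q$ be $a$-valid and $c$-match $E$. Validity under $P_0$ forces $q>0$. Put $\theta(u):=1-q(y^*(u)\mid u)$ on $A$, and let $\theta$ be its mean under $R(\cdot\mid A)$. Averaging (2) over $P_1,\dots,P_J$ gives $c\ge\beta(1-\theta+\lambda\theta)$, so
$$c-1+2/M\ge\beta(\lambda-1)\theta. \tag{7}$$

For $P_0$, inequality (1) reads
$$a\ge\sum_uR_0(u)\,\frac1{K^2}\sum_y\frac1{q(y\mid u)} .$$
By the Cauchy–Schwarz inequality, the coefficient of $R_0(u)$ is at least 1 for every $u$. For $u\in A$ it is at least $\rho^2/\theta(u)$, as one sees by keeping only the terms with $y\neq y^*(u)$. By (6) and Jensen's inequality, $a\ge1-\beta/M+\beta\rho^2/(M\theta)$, so
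$$a-1+1/M\ge\frac{\beta\rho^2}{M\theta}. \tag{8}$$

Multiplying (7) and (8), we obtain
$$(a-1+1/M)(c-1+2/M)\ge(1-2/M)^2\bigl((1-\eta)\rho-\rho^2/M\bigr).$$
Since $(a-1)(c-1)<\rho$, this is false when $r$ is large enough and $\eta$ is small enough. ∎

## 4 From specific priors to one optimal prior

The prior in Theorem 1 depends on $l$ and on the competitor. The optimal predictors of [10] serve all sample sizes and all semicomputable competitors, but they lose a constant factor that depends on the competitor. We now show that one prior serves them all, and that on average over sample sizes this factor disappears.

Write $u_n:=(z_1,\dots,z_{n-1},x_n)$.

**Theorem 2** *For $j,n\ge1$, let $E^j_n$ be a Randomness e-Predictor on $\mathbf Z^n$. Let $w_j>0$ and $\sum_jw_j\le1$. There is a positive 1-noisy prior whose Bayesian Predictor is $(1+1/n)$-valid for every $n$ and satisfies*
$$\frac1N\sum_{n=1}^N\mathbb E_P\sum_yq(y\mid u_n)\min\bigl(E^j_n(u_n,y),M\bigr)\le\left(1+\sqrt{\frac{ML}{N}}\right)^2$$
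*for all $P$, all $j$ and all integers $1\le M\le N$, where $L:=(1+\ln N)\ln(44N^7/w_j)$.*

The list may contain all lower semicomputable families of Randomness e-Predictors, since there are only countably many. For each $j$, the bound tends to the oracle value 1, uniformly in $P$, whenever $M=o(N/\ln^2N)$. This truncation is mild, because a conformal e-value on at most $N$ examples cannot exceed $N$.

The theorem cannot be strengthened to untruncated matching at every sample size, even if validity is dropped.

**Proposition 2** *Let $\mathbf X$ be infinite and $K=2$. There are Conformal e-Predictors $E_n$, $n\ge1$, such that no positive prior has a Bayesian Predictor that $c$-matches all $E_n$ with the same finite $c$.*

**Proof of Theorem 2** Validity follows from Proposition 1. The normalization that ended the proof of Theorem 1(a) depended on $n$, so we need another way to prevent mass from escaping to infinity. We give fixed weights to finite parts of $\mathbf X$ and restart our tests whenever the largest object seen increases.

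*The priors.* Identify $\mathbf X$ with $\{1,2,\dots\}$ or an initial segment of it. Let $\mathbf Z_s$ be the set of examples whose object is at most $s$. Let $U_s$ be the uniform distribution on $\mathbf Z_s$, and $\mathcal M_s$ the set of priors on distributions on $\mathbf Z_s$. The product $C:=\prod_{s\ge1}\mathcal M_s$ is convex and compact. For $\boldsymbol\Pi=(\Pi_s)\in C$ put
$$\Lambda:=\Bigl(\sum_{s\ge1}2^{-s-1}(\Pi_s+\delta_{U_s})\Bigr)^{[1]},$$
and let $q$ be its Bayesian Predictor. This prior is positive, and each $q(y\mid u_n)$ is continuous in $\boldsymbol\Pi$.

*The tests.* Given $j,M,N$, put $\lambda:=\sqrt{ML/N}$ and $\tilde E_n:=\min(E^j_n,M)$. Define
$$g_n:=\sum_yq(y\mid u_n)\tilde E_n(u_n,y),\qquad \xi_n:=\frac\lambda M\Bigl(\frac{g_n}{1+\lambda}-\tilde E_n(u_n,y_n)\Bigr).$$
For $v\in[0,1]$ we have
$$\mathrm e^{-\lambda v}\le1-(1-\mathrm e^{-\lambda})v\le1-\frac{\lambda v}{1+\lambda}.$$
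Hence the conditional expectation of $\exp\xi_n$ given $u_n$ is at most 1 under $Q_\Lambda$.

Let $m_n:=\max(x_1,\dots,x_n)$, which is a function of $u_n$. For $\tau=(j,M,N,k)$ with $1\le M,k\le N$, define on $\mathbf Z^k$
$$T_{s,\tau}:=\mathbf 1\{m_k=s\}\,\exp\sum_{n\le k:\ m_n=s}\xi_n .$$
Condition on the first $n$ with $m_n=s$ and on the corresponding $u_n$. This shows that the $Q_\Lambda$-expectation of $T_{s,\tau}$ is at most the $Q_\Lambda$-probability that such an $n\le k$ exists. That probability is at most $2^{1-s}$, because only components of $\Lambda$ with index at least $s$ can produce the object $s$.

By (5), $Q_{\Pi_s}\le2^{s+2}N\,Q_\Lambda$ on $\mathbf Z^k$. Therefore
$$\sum_zQ_{\Pi_s}(z)\,T_{s,\tau}(z)\le8N. \tag{9}$$

*The fixed point.* For an integer $d\ge1$ and $\Pi'\in\mathcal M_s$, put
$$F_s(\boldsymbol\Pi,\Pi'):=\sum_{\tau:\ j,N\le d}\frac{w_j}{16N^5}\sum_{z\in\mathbf Z_s^k}Q_{\Pi'}(z)\,T_{s,\tau}(z).$$
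This finite sum is jointly continuous, and affine in $\Pi'$. For each $N$ there are $N^2$ pairs $(M,k)$, so (9) gives $F_s(\boldsymbol\Pi,\Pi_s)\le\sum_N1/(2N^2)<1$.

Apply Ky Fan's inequality on $C$ to
$$f(\boldsymbol\Pi,\boldsymbol\Pi'):=\sum_{s\le d}\bigl(F_s(\boldsymbol\Pi,\Pi'_s)-F_s(\boldsymbol\Pi,\Pi_s)\bigr),$$
which vanishes on the diagonal. We obtain $\boldsymbol\Pi$ with $f(\boldsymbol\Pi,\cdot)\le0$. Changing only the $s$th coordinate shows that $F_s(\boldsymbol\Pi,\cdot)\le1$ for each $s\le d$. Thus
$$\mathbb E_{P'}T_{s,\tau}\le16N^5/w_j\qquad\text{for all distributions }P'\text{ on }\mathbf Z_s, \tag{10}$$
whenever $s,j,N\le d$. These are closed conditions on $\boldsymbol\Pi$. By compactness, some $\boldsymbol\Pi$ satisfies (10) for all $s$ and $\tau$. Fix it.

*Arbitrary distributions.* Let $P$ be a distribution on $\mathbf Z$, and let $\pi_s$ be the probability of the object $s$. If $\pi_s=0$, then $\mathbb E_PT_{s,\tau}=0$. Otherwise put
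$$P':=\frac{N}{N+1}P(\cdot\mid\mathbf Z_s)+\frac1{N+1}P(\cdot\mid x=s).$$
Then $P\le(1+1/N)P'$ on $\mathbf Z_s$, and $P\le(N+1)\pi_sP'$ on the examples with object $s$. A sequence with $m_k=s$ lies in $\mathbf Z_s^k$ and contains the object $s$. On such sequences,
$$P^k\le N\pi_s(1+1/N)^k(P')^k\le\mathrm eN\pi_s(P')^k .$$
Fix $j,M,N$, and let $S:=\sum_s\sum_{k\le N}T_{s,(j,M,N,k)}$. By (10),
$$\mathbb E_PS\le16\,\mathrm e\,N^7/w_j\le44N^7/w_j .$$

Split $\{1,\dots,N\}$ into the maximal intervals on which $m_n$ is constant, and let $W\ge1$ be their number. An interval starts at $n$ only if $x_n$ exceeds all earlier objects, which has probability at most $1/n$. Hence $\mathbb E_PW\le1+\ln N$.

For each interval, the exponential of the sum of the $\xi_n$ over it is a separate term of $S$. By concavity of the logarithm, $\sum_{n\le N}\xi_n\le W\ln(S/W)$. The right-hand side is jointly concave in $(W,S)$, so
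$$\mathbb E_P\sum_{n\le N}\xi_n\le\mathbb E_PW\,\ln\frac{\mathbb E_PS}{\mathbb E_PW}\le L .$$
Since $\mathbb E_P\tilde E_n\le1$, this gives
$$\frac1N\sum_{n\le N}\mathbb E_P\,g_n\le(1+\lambda)\Bigl(1+\frac{ML}{\lambda N}\Bigr)=(1+\lambda)^2 .$$
This is the required bound. ∎

**Proof of Proposition 2** Let $\mathbf X=\{0,1,\dots\}$ and $\mathbf Y=\{0,1\}$. Put $h_n(0):=0$, and for $x\ge1$ let $h_n(x)$ be the $x$th least significant binary digit of $n$. Let $E_n:=E_{\{h_n\}}$. Suppose the Bayesian Predictor $q$ of a positive prior $\Pi$ $c$-matches all $E_n$.

Fix $s\ge1$. Given counts $k=(k_1,\dots,k_s)$, a pattern $h\in\{0,1\}^s$ and $x\in\{1,\dots,s\}$, form $u$ as follows for all large $n$. The training set has $k_i$ copies of $(i,h(i))$ for each $i$, its remaining $m=l-\sum_ik_i$ examples are $(0,0)$, and the test object is $x$. Put $f_n(k,h,x):=q(1-h(x)\mid u)$.

We first check that $f_{n+1}-f_n\to0$ for fixed $k,h,x$. With $v=P(0,0)$ we can write $Q_\Pi(u,y)=\int v^m\mu_y(dv)$. Here $\mu_y$ is a finite measure on $[0,1]$ that does not depend on $n$ and is not concentrated at 0. The ratio of its successive moments tends to the largest point of its support. If these points coincide for $y=0$ and $y=1$, the predictive odds change from $n$ to $n+1$ by a factor tending to 1. Otherwise the odds tend to 0 or $\infty$. The assertion follows in both cases.

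For $n>s$, let $P$ give probability $1/n$ to each of the objects $1,\dots,s$ and the rest to 0, with labels given by $h_n$. The false label has $E_n=n$, so (2) implies
$$c\ge\sum_{x=1}^s\ \sum_{k:\,k_x=0}p_n(k)\,f_n(k,h_n,x),$$
where $p_n$ is the law of the counts. As $n\to\infty$, $p_n$ converges to the law of $s$ independent Poisson variables with mean 1.

Average this inequality over $2^s$ consecutive values of $n$, so that $h_n$ runs through all patterns on $\{1,\dots,s\}$. When $k_x=0$, two patterns differing only at $x$ give the same $u$ and opposite false labels. Since $f_{n+1}-f_n\to0$, the average of $f_n(k,h_n,x)$ tends to $1/2$ as the block moves to infinity. Fatou's lemma gives $c\ge s/(2\mathrm e)$, and $s$ was arbitrary. ∎

## 5 Priors that ignore the objects

Call a prior *discriminative* if, under it, the distribution of the object is independent of the family of conditional distributions of the label. This covers the common practice of putting a prior on the regression function alone. Such priors are not universal, even for thresholds on a line.

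**Proposition 3** *Let $\mathbf X=\{1,2,\dots\}$, $\mathbf Y=\{0,1\}$, and let $H$ consist of the thresholds $x\mapsto\mathbf 1\{x\ge s\}$, $s\in\mathbf X$. Suppose the Bayesian Predictor of a positive discriminative prior is $a$-valid for some finite $a$ and $c$-matches $E_H$. Then $c\ge n/4-1$.*

Every probability predictor $n$-matches $E_H$, so this is the worst possible order of growth. In contrast, Theorem 1 gives $a=c=2$. A universal Bayesian Predictor can dispense with the ranking step of TCM, but it must let the observed objects influence its beliefs about the labels. The use of Ramsey's theorem for thresholds follows Livni and Moran [7].

**Proof** Draw $P$ from the prior, and then draw a label $\zeta_x\sim P(\cdot\mid x)$ independently for every $x$. For distinct objects, $q(y\mid u)$ is the conditional probability of $\zeta_{x_n}=y$ given $\zeta_{x_1}=y_1,\dots,\zeta_{x_l}=y_l$.

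Applying (1) to the empirical distribution of $(u,y)$ shows that $q(y\mid u)\ge\delta:=n^{-n}/(2a)$. So changing one label changes the probability of a labelling of $n$ distinct objects by a factor of at most $1/\delta$. Every such labelling therefore has probability at least $(\delta/2)^n$.

By Ramsey's theorem and a diagonal argument, there are objects $s_1<s_2<\cdots$ with the following property. For each $k$, the law of $(\zeta_{s_{i_1}},\dots,\zeta_{s_{i_k}})$, where $i_1<\dots<i_k$, converges to a limit $\mu_k$ as $i_1\to\infty$. Deleting any one coordinate turns $\mu_{k+1}$ into $\mu_k$. Ryll-Nardzewski's theorem [5, Theorem 1.1] states that an infinite sequence all of whose subsequences have the same law is exchangeable. Hence $\mu_n$ is exchangeable, and it is positive by the previous paragraph. It follows that, for distinct objects far out in the sequence $(s_i)$ and taken in any order, $q(y\mid u)$ is uniformly close to $\mu_n(y\mid y_1,\dots,y_l)$.

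Let the object be uniform on $s_{m+1},\dots,s_{3m}$, with the lower half labelled 0 and the upper half labelled 1. As $m\to\infty$, the $n$ objects are distinct with probability tending to 1. The label $y_n$ is uniform and independent of $y_1,\dots,y_l$. So the expectation of $q(1-y_n\mid u)$ tends to $1/2$.

A threshold fits $(u,1-y_n)$ only if $x_n$ is strictly closer to the boundary than all other sampled objects of its class. This has probability at most $2/n$. If no threshold fits, then $n\in I(u,1-y_n)$, and there are two examples with $x_i\le x_j$ labelled 1 and 0, respectively. Every threshold errs on one of them, so $|I(u,1-y_n)|\le2$ and $E_H(u,1-y_n)\ge n/2$. Now (2) gives $c\ge\frac n2\bigl(\frac12-\frac2n\bigr)$. ∎

## 6 Future research

The following questions remain open.

- Adding noise to a given prior is explicit, but the priors in Theorems 1 and 2 are only shown to exist. Can an efficiently computable TCM always be matched by a valid Bayesian Predictor that is also efficiently computable?
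- The constants $a=c=2$ do not depend on the number of labels. This suggests a version of Theorem 1 for regression, where our compactness argument does not apply.
- Proposition 2 uses e-values as large as $n$. How large can the e-values be if one valid prior is to match them at every sample size, and not only on average?
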